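\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bbm,algorithm,algpseudocode,natbib,fullpage,hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\mh}{\mathrm{mh}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\ud}{\mathrm{d}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

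\title{Is Forgetting Important? \\ Multiple-try Importance Tempering with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-try importance tempering, the rejection-free sampler of Li, Smith and Zhou,
often steps back to the state it has just left, and it then pays for a new set of
candidates. We ask what happens if it reuses the old set. Suppose there are $m\ge3$
tries and the proposal $q$ is a symmetric random walk or has a stationary distribution.
We show that the sampler with memory is consistent if and only if $(m-1)\rho>1$, where
$\rho$ is the operator norm of the kernel $\sqrt{q(y\mid x)q(x\mid y)}$. Given $q$, this
criterion involves neither the target nor the balancing function. Memory can reduce the
cost of an effective sample by an arbitrarily large factor, but it also creates a sharp
transition in high dimensions. For regular $d$-dimensional product targets with Fisher
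information $J$ and proposal variance $\ell^2/d$, order $d$ iterations suffice if
$\ell^2J<8\log(m-1)$. If the inequality is reversed, the sampler stays near its starting
point for an exponentially long time. The original sampler has no such transition.
\end{abstract}

\section{Introduction}

\subsection{Backtracking in a Rejection-free Sampler}

\citet{li} turned the multiple-try Metropolis algorithm of \citet{liu} into a
rejection-free method, called multiple-try importance tempering (MT-IT). At a state $x$,
MT-IT holds $m$ candidates. It gives each candidate $y$ a locally balanced weight
$\alpha(x,y)$, in the sense of \citet{zanella}, and moves to one of them with probability
proportional to its weight. The next candidate set consists of $x$ and $m-1$ new
proposals. If $w^{(t)}$ is the reciprocal of the total candidate weight at the $t$-th
state $x^{(t)}$, then the mean $\pi(f)$ of a function $f$ under the target $\pi$ is
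estimated by
\begin{equation}\label{eq:est}
 \hat f_T=\frac{\sum_{t=1}^T w^{(t)}f(x^{(t)})}{\sum_{t=1}^T w^{(t)}}.
\end{equation}

Since the previous state is always a candidate, MT-IT backtracks, and it can oscillate
for a long time between two states of high probability. Every return to $x$ costs $m-1$
evaluations of $\pi$, although a fully evaluated candidate set for $x$ was in hand two
iterations earlier. Why not keep it?

Detailed balance raises no objection, because the sampler that keeps its candidates is
still reversible and has the same importance weights. The difficulty is ergodicity. This
sampler is a random walk on a frozen random tree of proposals, and it may never leave
the vicinity of the root. We determine when this happens. To our knowledge, the question
has not been studied before.

\subsection{Paper Overview}

Section~\ref{sec:mem} defines the sampler with memory and gives the criterion for its
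consistency on general state spaces, including the critical case (Theorem~\ref{th:main}).

Section~\ref{sec:comp} compares its Dirichlet form with that of the Metropolis--Hastings
(M--H) algorithm. This gives a central limit theorem (Theorem~\ref{th:clt}) and a class
of targets on which memory brings an unbounded gain (Proposition~\ref{prop:gain}).

Section~\ref{sec:hd} uses the same comparison to locate the transition from linear to
exponential cost in high dimensions (Theorem~\ref{th:hd}). Section~\ref{sec:disc}
discusses earlier work and the limits of our results. The proofs are in the Appendices.

\subsection{User's Guide}

With a symmetric random walk or an independence proposal, three tries are enough to make
the reuse of candidates asymptotically correct. Reuse is especially helpful when $\pi$ has
tall modes that are narrow on the scale of the proposal. Two situations call for care.
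First, a non-reversible proposal may need many more tries. With too few, the estimates
still settle down, but at a wrong value. Second, for a random walk in high dimensions,
$m-1$ should exceed $\exp(s^2/8)$, where $s^2$ is the variance of the logarithm of the
M--H ratio.

\section{Multiple-try Importance Tempering with Memory}\label{sec:mem}

\subsection{Algorithm}

Let $\cX$ be a standard Borel space with a $\sigma$-finite reference measure, let $\pi>0$
be a probability density, and let $q(y\mid x)$ be the density of a Markov kernel $Q$. We
assume that $q(y\mid x)>0$ implies $q(x\mid y)>0$. We also assume that $Q$ is irreducible,
in the sense that $\sum_{n\ge1}Q^n$ has an almost everywhere positive density. Set
\[
 r(x,y)=\frac{\pi(y)q(x\mid y)}{\pi(x)q(y\mid x)},\qquad \alpha(x,y)=h(r(x,y)),
\]
where the balancing function $h$ is nondecreasing, $h(r)=rh(1/r)$ and $h(1)=1$. These
conditions imply $1\wedge r\le h(r)\le1\vee r$. The tries are independent, $m\ge3$, and we
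write $b=m-1$.

Algorithm~\ref{alg} differs from MT-IT only when it returns to a vertex it has seen
before. Two vertices that happen to carry the same state are treated as distinct.

\begin{algorithm}[h]
\caption{MT-IT with memory.}\label{alg}
\begin{algorithmic}
\Require Proposal $q$, balancing function $h$, integers $m$ and $T$, state $x^{(0)}$.
\State Create a vertex $o$ with label $x_o=x^{(0)}$, and set $V_0\gets o$.
\For{$t=0,\dots,T$}
\If{$V_t$ is visited for the first time}
\State Attach new vertices to $V_t$ until it has $m$ neighbors.
\State Label them with independent draws from $q(\cdot\mid x_{V_t})$, and evaluate $\pi$ there.
\EndIf
\State Set $Z(V_t)\gets\sum_{u\sim V_t}\alpha(x_{V_t},x_u)$, \ $x^{(t)}\gets x_{V_t}$, \ $w^{(t)}\gets1/Z(V_t)$.
\State Let $V_{t+1}$ be the neighbor $u$ of $V_t$ with probability $\alpha(x_{V_t},x_u)/Z(V_t)$.
\EndFor
\Ensure The pairs $(x^{(t)},w^{(t)})$, $1\le t\le T$, to be used in~\eqref{eq:est}.
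\end{algorithmic}
\end{algorithm}

For the analysis, we draw all labels in advance. Identify the $m$-regular tree $\T$ with
the words in the letters $1,\dots,m$ that have no two equal adjacent letters. It is a
group under concatenation, with the rule $ss=o$ for each letter $s$, where $o$ is the
empty word. Write $|v|$ for the level of $v$ and $v^-$ for its parent. Under $\bP$, we
have $x_o\sim\pi$ and, independently for each child, $x_v\sim q(\cdot\mid x_{v^-})$.
Under $\bP_x$, the root has label $x$. The same symbols include the randomness of the
walk. Let $\T'$ be the $b$-ary tree of words that do not begin with $1$.

Let $R(v)$ be the product of the ratios $r$ along the path from $o$ to $v$, with $R(o)=1$.
Given the labels, $(V_t)$ is the random walk on the network in which the edge
$\{v^-,v\}$ has conductance
\begin{equation}\label{eq:cond}
 \Gamma(v)=R(v^-)\alpha(x_{v^-},x_v)=R(v)\alpha(x_v,x_{v^-})
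 \in\bigl[R(v^-)\wedge R(v),\;R(v^-)\vee R(v)\bigr].
\end{equation}

The configuration $\omega=(x_u)_{u\in\T}$ seen from $v$ is $\tau_v\omega=(x_{vu})_{u\in\T}$.
For a function $F$ of $\omega$, put $F_v=F\circ\tau_v$. We abbreviate
$\alpha_s=\alpha(x_o,x_s)$, $Z=Z(o)$ and $\bar Z=\E Z\le2m$, and we define
$\ud\tP=(Z/\bar Z)\,\ud\bP$. The sequence $\omega_t=\tau_{V_t}\omega$ is a Markov chain
with kernel $\sP F=Z^{-1}\sum_s\alpha_sF_s$.

\begin{lemma}\label{lm:root}
For every $v\in\T$ and $F\ge0$, we have $\E[R(v)F_v]=\E[F]$. The kernel $\sP$ is
reversible with respect to $\tP$, and for bounded $F$,
\[
 \cE(F):=\frac12\sum_{s=1}^m\E\bigl[\alpha_s(F_s-F)^2\bigr]=\E\bigl[ZF\,(1-\sP)F\bigr].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Thus $1/Z$ is the correct importance weight. Whether time averages converge to the right
limit is a separate matter.

\subsection{A Criterion for Consistency}

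Define
\[
 \rho=\sup\left\{\iint\psi(x)\sqrt{q(y\mid x)q(x\mid y)}\,\psi(y)\,\ud x\,\ud y\;:\;
 \int\psi(x)^2\,\ud x=1\right\}.
\]
The Cauchy--Schwarz inequality gives $\rho\le1$. The following assumption is used only to
obtain a zero--one law.

\begin{assumption}\label{ass}
Either (a) $Q$ has a stationary probability distribution, or (b) $\cX=\R^d$, $Q$ is a
symmetric random walk, and $\pi$ is continuous.
\end{assumption}

\begin{theorem}\label{th:main}
Consider Algorithm~\ref{alg}, and let $f\in L^1(\pi)$.
\begin{enumerate}
\item[(i)] If $(m-1)\rho\le1$, then $\bP$-almost surely $M=\sum_{v\in\T}R(v)$ is finite,
the walk is positive recurrent, and
\[
 \hat f_T\longrightarrow\frac1M\sum_{v\in\T}R(v)f(x_v).
\]
The limit has mean $\pi(f)$. It is not almost surely constant unless $f$ is almost
everywhere constant.
\item[(ii)] If $(m-1)\rho>1$ and Assumption~\ref{ass} holds, then $\sP$ is ergodic, and
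$\bP$-almost surely the walk is transient and $\hat f_T\to\pi(f)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By Fubini's theorem, the almost sure statements hold from almost every starting point.

\begin{example}\label{ex:rev}
If $Q$ is reversible with respect to a probability density $\mu$, then $\psi=\sqrt\mu$
shows that $\rho=1$. For a symmetric random walk, the Fourier transform gives $\rho=1$.
So in these cases, under Assumption~\ref{ass}, three tries suffice for every $\pi$ and $h$.
\end{example}

\begin{example}
On a cycle of odd length, let $Q$ move clockwise with probability $p$ and counterclockwise
otherwise. Then $\rho=2\sqrt{p(1-p)}$. For $p=0.99$, six tries fail for every target and
seven succeed for every target. If $d$ such coordinates are proposed independently, the
condition becomes $m-1>\{4p(1-p)\}^{-d/2}$.
\end{example}

\begin{remark}
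Two tries can fail even when $\rho=1$. If $m=2$, the tree is a line. For a Gaussian random
walk with $d\ge3$, we then have $\E_x\sum_{v\ne o}\pi(x_v)\le C\sum_nn^{-d/2}<\infty$.
Hence $M<\infty$, and the weighted empirical distribution has a purely atomic limit.
\end{remark}

\section{Complexity Analysis of Algorithm~\ref{alg}}\label{sec:comp}

\subsection{Theoretical Results}

Let $M_k$ be the sum of $R(v)$ over the $b^k$ vertices of $\T'$ at level $k$. We say that
a set $D\subset\cX$ is \emph{expanding}, with constants $k\ge1$, $\lambda\in(0,1)$ and
$B<\infty$, if
\begin{equation}\label{eq:exp}
 \E_x[1/M_k]\le\lambda\quad\text{and}\quad\max_{|v|\le k}\E_x[1/R(v)]\le B
 \qquad\text{for all }x\in D.
\end{equation}
Informally, a state in $D$ is outweighed by its descendants in generation $k$. Let
\[
 \cE_{\mh}(u)=\frac12\iint\pi(x)q(y\mid x)\{1\wedge r(x,y)\}\{u(y)-u(x)\}^2\,\ud x\,\ud y
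\]
be the Dirichlet form of the M--H algorithm with proposal $q$, and put $\bar F(x)=\E_xF$.
The next lemma is the main tool for all our quantitative results.

\begin{lemma}\label{lm:key}
Let $D$ be expanding, and let $N$ be a positive multiple of $k$. Define
\[
 K=4Bb^k\Bigl(1+\frac B{1-\lambda}\Bigr),\qquad
 \delta_N=\bigl(B\lambda^{N/k-1}\bigr)^{1/2}+\bP(x_v\notin D\text{ for some }|v|\le N)^{1/2}.
\]
Then, for every bounded $F$,
\[
 \cE_{\mh}(\bar F)^{1/2}\le3\{K\,\cE(F)\}^{1/2}+2\delta_N\|F\|_\infty .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

Let $\sigma^2_{\mh}(f)$ denote the asymptotic variance of the M--H time average of $f$.

\begin{theorem}\label{th:clt}
Suppose that $\cX$ is expanding. Let $f\in L^2(\pi)$ satisfy $\pi(f)=0$ and
$\sigma^2_{\mh}(f)<\infty$. Under $\tP$, $\sqrt T\hat f_T$ converges in law to
$N(0,\sigma^2(f))$, where
\[
 \sigma^2(f)\le18mK\{\sigma^2_{\mh}(f)+\pi(f^2)\}.
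\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

\begin{remark}
By the inequality of arithmetic and harmonic means, $\cX$ is expanding with $k=1$ if
$\sup_x\E_x[1/r(x,x_1)]<m-1$. For a symmetric random walk with increment $\zeta$ and an
$L$-Lipschitz $\log\pi$, it is enough that $\E e^{L\|\zeta\|}<m-1$. Larger values of $k$
are used to reach the sharp threshold in Section~\ref{sec:hd}.
\end{remark}

\subsection{An Example with Narrow Modes}

Following \citet{li}, we measure complexity by $\kappa\sigma^2(f)$, where $\kappa$ is the
long-run expected number of evaluations of $\pi$ per iteration of the stationary chain.
Algorithm~\ref{alg} pays only for first visits, so $\kappa$ is small when the sampler
backtracks often.

\begin{proposition}\label{prop:gain}
Let $h(r)=1\wedge r$, and let $Q$ be reversible with respect to a probability density
$\mu$, with spectral gap $\gamma>0$. Let $A$ satisfy $\sup_{x\in A}Q(x,A)\le\eta<1/b$.
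Suppose that $\pi\propto W\mu$, where $W\ge1$ on $A$ and $W=1$ elsewhere. If $\pi(f)=0$
and $\chi(f)=\int f^2\pi^2/\mu<\infty$, then the central limit theorem holds and
\[
 \kappa\,\sigma^2(f)\le\frac{216\,m^4}{\gamma(1-b\eta)}\,\chi(f).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

\begin{example}\label{ex:gain}
On the circle $\R/\mathbb Z$, let $q(\cdot\mid x)$ be uniform on $[x-1/8,x+1/8]$. Let $A$
consist of two antipodal arcs $A_+$ and $A_-$, each of length $1/(8m)$, and let
$W=1/\epsilon$ on $A$. For $f=\ind_{A_+}-\ind_{A_-}$, we have $\eta=1/(2m)$ and
$\chi(f)\le4m$. So the complexity of Algorithm~\ref{alg} stays bounded as $\epsilon\to0$.
That of MT-IT with the same $q$, $h$ and $m$ is at least of order $1/\epsilon$, as we
verify in Appendix~\ref{app:comp}.
\end{example}

\section{A Phase Transition in High Dimensions}\label{sec:hd}

Let $\pi(x)=\prod_{i=1}^de^{-U(x_i)}$ on $\R^d$, where $U\in C^3(\R)$, $\inf U''>0$,
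$L=\sup U''<\infty$, and $U'''$ is bounded. Put
\[
 J=\int(U')^2e^{-U}=\int U''e^{-U},\qquad q(\cdot\mid x)=N(x,\ell^2I_d/d).
\]
By Example~\ref{ex:rev}, Algorithm~\ref{alg} is consistent for every $d$ and $\ell$. The
time it needs, however, changes abruptly with $\ell$.

\begin{theorem}\label{th:hd}
Fix $U$, $\ell$, $m$ and $h$, let $x^{(0)}\sim\pi$, and let $d\to\infty$. There is $c>0$
such that the following hold for every sequence of run lengths $T=T_d$.
\begin{enumerate}
\item[(i)] If $\ell^2J<8\log(m-1)$, then for every sequence $f=f_d$ with $|f|\le1$,
Algorithm~\ref{alg} satisfies
\[
 \hat f_T-\pi(f)=O_{\bP}\bigl(\sqrt{d/T}+e^{-cd}\bigr).
\]
\item[(ii)] If $\ell^2J>8\log(m-1)$ and $T\le e^{cd}$, then the weighted empirical
distribution of Algorithm~\ref{alg} gives mass $1-o_{\bP}(1)$ to the ball of radius $a_d$
around $x^{(0)}$, however slowly $a_d\to\infty$. Moreover, $\hat f_T-f(x^{(0)})\to0$ in
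probability for each fixed bounded Lipschitz function $f$ of the first coordinate.
\item[(iii)] The original MT-IT satisfies the bound in (i) for every $\ell>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hd}.
\end{proof}

\begin{remark}
The threshold has a simple interpretation. Near the root, $\log R$ is close to a branching
random walk with $N(-\ell^2J/2,\ell^2J)$ increments, whose maximum moves at speed
$(2\ell^2J\log b)^{1/2}-\ell^2J/2$. When this speed is negative, even the best descendants
of the starting point get worse for order $d$ generations. MT-IT escapes by drawing new
descendants, which Algorithm~\ref{alg} cannot do.
\end{remark}

\begin{example}
The optimal scale for random walk Metropolis is $\ell^2J\approx2.38^2\approx5.66$
\citep{rgg}. Since $8\log2\approx5.55$ and $8\log3\approx8.79$, at this scale
Algorithm~\ref{alg} needs exponentially many iterations with three tries, while order $d$
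iterations suffice with four.
\end{example}

\section{Discussion}\label{sec:disc}

Recent theory for multiple-try methods \citep{gagnon,caprio,glatt} concerns samplers that
redraw their candidates. The closest algorithm to ours is that of \citet{luo}. They grow
a finite tree of proposals, choose a new root with probability proportional to what we
call $R(v)$, and then regenerate the tree. The first identity in Lemma~\ref{lm:root} is
their construction on an infinite tree. Regeneration prevents the trapping studied here.

For random walks on trees with independent conductance ratios, the recurrence criterion
is due to \citet{lp92}. \citet{mpv} treat finitely many types, and \citet{bc} give
sufficient conditions for transience and for recurrence in Markovian environments. For
the environments generated by a proposal kernel, Theorem~\ref{th:main} gives a necessary
and sufficient condition. It includes the critical case and needs no minorization or
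moment condition. When $Q$ is reversible and $\cX$ is countable, $b\rho\le1$ is also the
condition for transience of the branching chain of labels \citep{gm}. Our proof adapts
standard tools: subinvariant functions \citep{nummelin}, and mass transport and second
moment estimates for flows \citep{lyonsperes}.

The local limit in Section~\ref{sec:hd} has also been studied in its own right.
\citet{aldous} and \citet{mz} run the Metropolis algorithm on a branching random walk.
The constant $8\log(m-1)$ is the Lyons--Pemantle threshold for Gaussian increments, and it
is the ergodicity threshold that \citet{aim} found for nonsingular Gaussian actions on
trees. These models have no target distribution to explore. In finite dimensions the chain
is ergodic on both sides of the threshold, and transience of the local limit does not by
itself bound the estimation error. Lemma~\ref{lm:key} supplies such a bound, with linear
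dependence on $d$ all the way up to the threshold.

Our results have limitations. We treat only independent tries, and Theorem~\ref{th:hd}
assumes a start from $\pi$ and leaves open the case $\ell^2J=8\log(m-1)$. The constants
in Section~\ref{sec:comp} are not optimized. The measure $\kappa\sigma^2$ ignores storage
and moves between stored vertices, so it is relevant when evaluating $\pi$ dominates the
cost. We report no simulations. A sampler that remembers only the vertices within a fixed
distance of its position may combine the advantages of both schemes, and it would be
useful to know how that distance should be chosen.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\bigskip
\begin{center}\LARGE Appendices\end{center}

\section{Proofs for Section~\ref{sec:mem}}\label{app:main}

A flow assigns a value $\theta(v)$ to each edge $\{v^-,v\}$. We write $\theta(o)$ for its
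total strength and $\En(\theta)=\sum_{v\neq o}\theta(v)^2/\Gamma(v)$ for its energy. We use
Thomson's principle, and the fact that a network is transient if and only if its effective
conductance to infinity is positive \citep[Chapter~2]{lyonsperes}. The operator
\[
 \sH\phi(x)=\int q(y\mid x)\sqrt{r(x,y)}\,\phi(y)\,\ud y
\]
is self-adjoint on $L^2(\pi)$. The substitution $\psi=\phi\sqrt\pi$ shows that its norm is
$\rho$.

\begin{proof}[Proof of Lemma~\ref{lm:root}]
Take a finite subtree that contains $o$ and $v$. Multiplying the density of its labels by
$R(v)$ replaces $\pi(x_o)$ by $\pi(x_v)$ and reverses the factors $q$ along the path from
$o$ to $v$. The result is the density of the same process grown from $v$, which proves the
first claim. In particular, each $\tau_v$ preserves null sets. For later use, note that
$R(u)\circ\tau_v=R(vu)/R(v)$. Applying the first claim at $v^{-1}$ and at $v$ gives,
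respectively,
\begin{equation}\label{eq:transport}
 \E[\Phi F_v]=\E\bigl[R(v^{-1})\Phi_{v^{-1}}F\bigr],\qquad
 \E\bigl[(R(v^{-1})\Phi_{v^{-1}})^2\bigr]=\E\bigl[\Phi^2/R(v)\bigr].
\end{equation}
Taking $v=s$ and $\Phi=\alpha_sG$ yields $\E[\alpha_sGF_s]=\E[\alpha_sG_sF]$. The remaining
claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
\emph{Step 1: there is a function $\phi$ with $0<\phi<\infty$ and $b\sH\phi\le\phi$ almost
everywhere.} For $z\in[1/2,1)$, the series $\sum_{n\ge0}(zb\sH)^n1$ converges in
$L^2(\pi)$. Let $\phi_z$ be a multiple of it that has $1$ as a median under $\pi$. Then
$zb\sH\phi_z\le\phi_z$. Since $zb\ge1$, we also have $\sG\phi_z\le\phi_z$, where
$\sG=\sum_{n\ge1}2^{-n}\sH^n$.

By irreducibility, $\sG$ has a symmetric and almost everywhere positive density $g(x,y)$
with respect to $\pi$. Let $g_0(x)>0$ be one quarter of the lower quartile of $g(x,\cdot)$
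under $\pi$. Then $\sG\ind_A\ge g_0$ whenever $\pi(A)\ge1/2$. Using the sets
$\{\phi_z\ge1\}$ and $\{\phi_z\le1\}$ in turn, we get
\[
 \phi_z\ge g_0,\qquad \pi(g_0\phi_z)\le\pi\bigl(\ind_{\{\phi_z\le1\}}\sG\phi_z\bigr)\le1 .
\]
By Fatou's lemma, $\phi=\liminf_n\phi_{1-1/n}$ has the required properties.

\emph{Step 2: a supermartingale.} Put $\Theta(x,y)=\sqrt{r(x,y)}\,\phi(y)/\phi(x)$ and
$Y(v)=\sqrt{R(v)}\,\phi(x_v)/\phi(x_o)$. Since $\Theta(x,y)\Theta(y,x)=1$, there is
$\epsilon>0$ such that
\[
 A=\bigl\{x:Q(x,\{y:\Theta(x,y)\ge1\})\ge\epsilon\bigr\}
\]
has $\pi(A)>0$. List the vertices other than $o$ as $v_1,v_2,\dots$ in order of increasing
level, and reveal the labels of the children of $v_j$ at time $j$. Define
\[
 X_0=\sum_{|v|=1}Y(v),\qquad
 X_j=X_{j-1}+Y(v_j)\Bigl\{\sum_{u:\,u^-=v_j}\Theta(x_{v_j},x_u)-1\Bigr\}.
\]
Then $X_j$ is the sum of $Y$ over the leaves of the revealed tree. By Step~1, it is a
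nonnegative supermartingale, so it converges. If $x_{v_j}\in A$, then with conditional
probability at least $\epsilon^b$ we have $X_j-X_{j-1}\ge(b-1)Y(v_j)\ge Y(v_j)$. The
conditional Borel--Cantelli lemma therefore gives $Y(v_j)\ind_A(x_{v_j})\to0$ almost surely.

\emph{Step 3: $M$ is finite.} Let $\cM$ be the set of maximizers of
$v\mapsto Y(v)\ind_A(x_v)$, with $\cM=\emptyset$ if no label lies in $A$. By Step~2, $\cM$
is almost surely finite, and it is nonempty when $x_o\in A$. Moving the root multiplies $Y$
by a constant, so $\cM(\tau_v\omega)=v^{-1}\cM(\omega)$. Let $F=1/|\cM|$ if $o\in\cM$, and
$F=0$ otherwise. Then $\sum_vF_v\le1$, and \eqref{eq:transport} gives
\[
 \E[MF]=\sum_v\E[R(v^{-1})F]=\sum_v\E[F_v]\le1 .
\]
So $M<\infty$ almost surely on $\{o\in\cM\}$. Since $M\circ\tau_v=M/R(v)$, the same holds
on each event $\{v\in\cM\}$, and hence on $\{x_o\in A\}$.

The function $p(x)=\bP_x(\sum_{v\in\T'}R(v)<\infty)$ satisfies $p=(Qp)^b\le Qp$. It equals
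$1$ almost everywhere on $A$, and therefore so does $Q^np$ for each $n$. Irreducibility
gives $p=1$ almost everywhere. Thus $M<\infty$ almost surely.

\emph{Step 4: the limit.} The reversible measure $R(v)Z(v)$ of the walk has total mass at
most $2mM$ by \eqref{eq:cond}, so the walk is positive recurrent. By Lemma~\ref{lm:root},
\[
 \E\sum_v\frac{R(v)f(x_v)}M=\E\sum_v\frac{R(v^{-1})f(x_o)}M=\pi(f).
\]
The same identity for $|f|$ shows that the series converges absolutely. The ergodic theorem
for countable chains now gives the stated limit.

Suppose that the limit is almost surely constant. After centering $f$, it is zero. Let $S_s$
be the sum of $R(v)f(x_v)$ over the words that begin with $s$. Given $x_o$, the variables
$S_1,\dots,S_m$ are independent and identically distributed, and their sum is $-f(x_o)$.
Hence each equals $-f(x_o)/m$. Applying this to the $b$ branches below the vertex $s$ gives
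\[
 -f(x_o)/m=S_s=R(s)\{f(x_s)-bf(x_s)/m\}=R(s)f(x_s)/m .
\]
By induction, $R(v)|f(x_v)|=|f(x_o)|$ for all $v$. Absolute convergence forces $f(x_o)=0$
almost surely.
\end{proof}

Let $e(x)$ be the $\bP_x$-probability that the network $\T'$ is recurrent. A tree is
recurrent exactly when the subtrees of all children of its root are recurrent, so
$e=(Qe)^b$.

\begin{lemma}\label{lm:erg}
If $e=0$ almost everywhere, then $\sP$ is ergodic.
\end{lemma}
\begin{proof}
Let $F$ be bounded and depend on finitely many labels. By the ergodic theorem for stationary
Markov chains, the averages of $F(\omega_t)$ converge almost surely to $F^*(\omega_0)$,
where $F^*$ is the projection of $F$ on the invariant functions.

Fix a letter $s$. Given $\omega$, with positive probability the walk steps to $s$ and
escapes to infinity without returning to $o$. Its law conditioned on this event depends only
on $x_o$ and the labels in the branch of $s$. The same is true of $F(\omega_t)$ for all
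large $t$. Hence $F^*$ is almost surely a function of $x_o$ and the labels in that branch.

The branches of $1$ and $2$ are independent given $x_o$, so $F^*=u(x_o)$ for some function
$u$. Invariance gives $u(x_o)=u(x_v)$ for all $v$, and irreducibility makes $u$ constant.
Such functions $F$ are dense in $L^2(\tP)$, so $\sP$ is ergodic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
It suffices to prove that $e=0$ almost everywhere. Indeed, Lemma~\ref{lm:erg} then gives
$\hat f_T\to\tE[f(x_o)/Z]/\tE[1/Z]=\pi(f)$, and $\bP$ and $\tP$ are equivalent.

\emph{Step 1: a tilted chain.} By monotone convergence, we can choose $\phi\ge0$ and
$C_0<\infty$ such that $\pi(\phi^2)=1$ and $\rho'=\pi(\phi\,\sH'\phi)>1/b$. Here $\sH'$ is
the restriction of the kernel $\sH$ to $\{|\log r|\le C_0\}$, and $|\log\phi|\le C_0$ on
$\{\phi>0\}$. In case (b) of Assumption~\ref{ass}, we also take $\{\phi>0\}$ to be bounded.

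Let $(\xi_n)$ be the stationary reversible chain for which $(\xi_0,\xi_1)$ has law
$\pi(\ud x)\phi(x)\sH'(x,\ud y)\phi(y)/\rho'$. Put $R_n=\prod_{i=1}^nr(\xi_{i-1},\xi_i)$.
Let $\Lambda_n$ be the density of $(\xi_0,\dots,\xi_n)$ with respect to the law of the
$Q$-chain started from $\pi$. Along the chain $(\xi_n)$, for $n\ge1$,
\[
 \Lambda_n=\frac{\phi(\xi_0)\phi(\xi_n)}{\rho'}\sqrt{R_n}\;
 \prod_{i=1}^{n-1}\frac{\phi(\xi_i)}{\sH'\phi(\xi_i)} .
\]
The chain remains reversible after conditioning on an invariant event, and $\log r$ is
bounded along it and antisymmetric. So $n^{-1}\log R_n\to0$ by the ergodic theorem. Each
factor in the last product has mean at most $1/\rho'$. The ergodic theorem and the
inequality of arithmetic and geometric means then show that
$\limsup_n\Lambda_n^{1/n}\le1/\rho'$ with positive probability.

Choose $\beta>1/\rho'$ and $\eta>1$ with $\beta\eta<b$. For some $C<\infty$, the inequalities
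\begin{equation}\label{eq:good}
 \Lambda_n\le C\beta^n,\qquad R_n\ge\eta^{-n}/C
\end{equation}
hold for all $n\ge0$ with a probability $p_0>0$.

\emph{Step 2: transience has positive probability.} For $v\in\T'$, let $\Lambda(v)$ be
$\Lambda_{|v|}$ evaluated at the labels on the path to $v$. Under $\bP$, this is a
martingale with mean one along each ray. Call $v$ good if these labels satisfy
\eqref{eq:good} for all $n\le|v|$. Let $\theta$ be the flow from $o$ that delivers
$b^{-N}\Lambda(v)$ to each good $v\in\T'$ at level $N$. Then $\E\theta(o)\ge p_0$.

Expand $\theta(u)^2$ as a sum over pairs of vertices at level $N$, and condition on the path
to their last common ancestor, which must be good. This gives
\[
 \E\sum_{u\in\T',\,|u|=n}\theta(u)^2
 \le\sum_{j=n}^N\ \sum_{v\in\T',\,|v|=j}b^{-2j}\,\E[\Lambda(v)^2;\,v\text{ good}]
 \le C\sum_{j\ge n}(\beta/b)^j .
\]
A good vertex $u$ has $\Gamma(u)\ge\eta^{-|u|}/C$. Hence
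$\E[\theta(o)^2+\En(\theta)]\le C'$, uniformly in $N$.

Let $\mathcal C_N$ be the effective conductance from $o$ to level $N$ through the vertices
of $\T'$ with $\phi(x_v)>0$. Thomson's principle gives
$\theta(o)^2\le\mathcal C_N\En(\theta)$, that is,
\[
 \theta(o)^2\le\frac{\mathcal C_N}{1+\mathcal C_N}\{\theta(o)^2+\En(\theta)\}.
\]
By the Cauchy--Schwarz inequality, $p_0^2\le C'\,\E[\mathcal C_N/(1+\mathcal C_N)]$. Letting
$N\to\infty$, we see that with positive probability $\T'$ contains a transient subtree whose
labels lie in $\{\phi>0\}$.

\emph{Step 3: a zero--one law.} In case (a), the stationary distribution $\mu$ has an almost
everywhere positive density. From $e=(Qe)^b$ and $\mu(e)=\mu(Qe)$, we get $e=Qe\in\{0,1\}$
almost everywhere. By irreducibility $e$ is constant, and by Step~2 the constant is zero.

In case (b), we have $R(v)=\pi(x_v)/\pi(x_o)$. So on a subtree with bounded labels, the
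conductances are bounded away from $0$ and $\infty$. Consider the event that, for some $n$,
the vertices of $\T'$ with $\|x_v-x_o\|\le n$ contain a subtree that is transient with unit
conductances. This event depends only on the increments, it has positive probability by
Step~2, and it implies transience. Hence $\sup e<1$, and $\sup e\le(\sup e)^b$ gives $e=0$.
\end{proof}

\section{Proofs for Section~\ref{sec:comp}}\label{app:comp}

\begin{proof}[Proof of Lemma~\ref{lm:key}]
Define $\varphi(x_o,x_1)=\E[F\mid x_o,x_1]-\bar F(x_o)$, which has conditional mean zero
given $x_o$. Write $\|\cdot\|_2$ for the norm of $L^2(\bP)$.

\emph{Step 1: reduction to a bound on $\varphi$.} Given the labels at the two ends of an
edge, the rest of the tree grows from both ends by the same rule. Hence
$\E[F_1\mid x_o,x_1]=\bar F(x_1)+\varphi(x_1,x_o)$, and
\[
 \bar F(x_1)-\bar F(x_o)=\E[F_1-F\mid x_o,x_1]+\varphi(x_o,x_1)-\varphi(x_1,x_o).
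\]
The measure $\pi q\,(1\wedge r)$ on $\cX^2$ is symmetric, and it is dominated by both
$\pi q\alpha$ and $\pi q$. The triangle inequality in its $L^2$ space gives
\begin{equation}\label{eq:reduce}
 \cE_{\mh}(\bar F)^{1/2}\le\cE(F)^{1/2}+\sqrt2\,\|\varphi\|_2 .
\end{equation}

\emph{Step 2: an orthogonality relation.} Consider finitely many vertices $v\in\T'$. For
each, let $A(v)$ be a function of the labels within distance $|v|$ of $v$. We claim that for
every $G\in L^2(\bP)$,
\begin{equation}\label{eq:bessel}
 \Bigl|\sum_v\E[\varphi A(v)G_v]\Bigr|\le\|G\|_2
 \Bigl(\sum_v\E\bigl[\varphi^2A(v)^2/R(v)\bigr]\Bigr)^{1/2},
\end{equation}
whenever the right side is finite. By \eqref{eq:transport}, the term of $v$ on the left
equals $\E[\Psi(v)G]$, where $\Psi(v)=R(v^{-1})\,(\varphi A(v))\circ\tau_{v^{-1}}$.
Moreover, $\E\Psi(v)^2$ is the term of $v$ on the right.

Put $u=v^{-1}$. This word does not end in $1$, so $u1$ is a child of $u$. The variable
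$\Psi(v)$ is $\varphi(x_u,x_{u1})$ times a function of the labels at levels at most $|u|$.
It therefore has mean zero given all labels at levels at most $|u|+1$ other than $x_{u1}$.
These labels determine $\Psi(v')$ for every $v'\ne v$ with $|v'|\le|v|$. So the variables
$\Psi(v)$ are orthogonal, and \eqref{eq:bessel} follows from the Cauchy--Schwarz inequality.

\emph{Step 3: a flow that looks $k$ generations ahead.} We define $\theta$ on $\T'$ in
blocks of $k$ levels. Set $\theta(o)=1$, and $\theta(v)=\ind_D(x_o)b^{-|v|}$ for
$1\le|v|\le k$. Now let $|u|=jk$ with $j\ge1$, and let $M_k(u)$ be the sum of $R(v)/R(u)$
over the descendants $v$ of $u$ at level $(j+1)k$. For these $v$, set
\[
 \theta(v)=\theta(u)\,\ind_D(x_u)\,\frac{R(v)}{R(u)M_k(u)} .
\]
At the levels in between, define $\theta$ by summing over children. This is a unit flow,
except that it is absorbed at any vertex that starts a block and has its label outside $D$.

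The value $\theta(v)$ depends only on $x_o$ and on labels at most $k$ generations below
those ancestors of $v$ whose level is at least $k$. All these labels lie within distance
$|v|$ of $v$, as Step~2 requires. This is why we split the first block uniformly.

Put $I_j=\sum_{|u|=jk}\theta(u)^2/R(u)$. Then $I_0=1$, $\E_xI_1\le B$, and for $j\ge1$,
\[
 I_{j+1}=\sum_{|u|=jk}\frac{\theta(u)^2}{R(u)}\,\frac{\ind_D(x_u)}{M_k(u)} .
\]
Conditioning on the levels up to $jk$ and using \eqref{eq:exp}, we get
$\E_xI_j\le B\lambda^{j-1}$ for all $x$ and $j\ge1$.

The block below $u$ has at most $2b^k$ edges, and each carries at most
$\theta(u)\ind_D(x_u)$. By \eqref{eq:cond}, $1/\Gamma(v)\le1/R(v)+1/R(v^-)$. So the
conditional expected energy of this block is at most $4Bb^k\theta(u)^2/R(u)$. Summing over
blocks gives
\begin{equation}\label{eq:energy}
 \E_x\En(\theta)\le4Bb^k\sum_{j\ge0}\E_xI_j\le K\qquad\text{for all }x.
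\end{equation}

\emph{Step 4: conclusion.} Summation by parts on $\T'$ gives
\[
 F=\sum_{1\le|v|\le N}\theta(v)(F_{v^-}-F_v)+\sum_{|v|=N}\theta(v)F_v+\Delta,
\]
where $\Delta$ is the sum of $\theta(u)F_u$ over the absorbing vertices with $|u|<N$. We
have $|\Delta|\le\|F\|_\infty$, and $\Delta=0$ unless some label up to level $N$ lies
outside $D$. Multiply this identity by $\varphi$ and take expectations. The left side
becomes $\|\varphi\|_2^2$.

In the first sum, group the vertices by their last letter $s$. To each group, apply
\eqref{eq:bessel} with $G=\sqrt{\alpha_s}\,(F_s-F)$ and
$A(v)=\theta(v)/\sqrt{\alpha(x_v,x_{v^-})}$. Here $A(v)^2/R(v)=\theta(v)^2/\Gamma(v)$, and
the squared norms of the $m$ functions $G$ add up to $2\cE(F)$. To the second sum, apply
\eqref{eq:bessel} with $G=F$ and $A(v)=\theta(v)$. We obtain
\[
 \|\varphi\|_2^2\le\bigl\{2\cE(F)\,\E[\varphi^2\En(\theta)]\bigr\}^{1/2}
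 +\|F\|_\infty\,\E[\varphi^2I_{N/k}]^{1/2}+\|\varphi\|_2\|\Delta\|_2 .
\]
Given $x_o$, the label $x_1$ is independent of the labels in $\T'$. Step~3 therefore yields
$\|\varphi\|_2\le\{2K\cE(F)\}^{1/2}+\delta_N\|F\|_\infty$. Since $K\ge1$, the lemma follows
from \eqref{eq:reduce}.
\end{proof}

We use the following form of the theorem of \citet{kv}. Consider a stationary, ergodic and
reversible chain with kernel $\sP$. If $g\in L^2$ and
$\langle g,F\rangle^2\le a\langle F,(1-\sP)F\rangle$ for all bounded $F$, then the averages
of $g$ satisfy a central limit theorem with variance at most $2a$. We apply it under $\tP$
to $g=\bar Zf(x_o)/Z$ and use Slutsky's theorem. When $\sP$ is ergodic and
$\E[f(x_o)^2/Z]<\infty$, this gives a central limit theorem for $\hat f_T$ in the form
\begin{equation}\label{eq:kv}
 \pi(f\bar F)^2\le a\,\cE(F)\ \text{ for all bounded }F
 \quad\Longrightarrow\quad\sigma^2(f)\le2a\bar Z .
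\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
With $D=\cX$, the flow above is never absorbed, and it has finite energy by
\eqref{eq:energy}. Hence $e=0$, and $\sP$ is ergodic by Lemma~\ref{lm:erg}. Also,
$\E_x[1/Z]\le1+B$. Letting $N\to\infty$ in Lemma~\ref{lm:key} gives
$\cE_{\mh}(\bar F)\le9K\cE(F)$. The variational formula for the M--H asymptotic variance gives
\[
 \pi(f\bar F)^2\le\tfrac12\{\sigma^2_{\mh}(f)+\pi(f^2)\}\,\cE_{\mh}(\bar F).
\]
Now use \eqref{eq:kv} and $\bar Z\le2m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
Ergodicity follows from Theorem~\ref{th:main} and Example~\ref{ex:rev}. Since
$r(x,y)=W(y)/W(x)$, we have $\alpha_s\ge1/W(x_o)$. Therefore
$\E[f(x_o)^2/Z]\le\mu(W)\chi(f)$ and $\cE(F)\ge\cE^\mu(F)/\mu(W)$, where $\cE^\mu$ is the
form $\cE$ for the target $\mu$.

For the target $\mu$, we have $r\equiv1$ and the M--H kernel is $Q$. So \eqref{eq:exp} holds
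on $\cX$ with $k=B=1$ and $\lambda=1/b$, which gives $K\le12b$. The function $\bar F$ does
not depend on the target. By Lemma~\ref{lm:key},
\[
 \pi(f\bar F)^2\le\chi(f)\,\mathrm{Var}_\mu(\bar F)
 \le\frac{108\,b\,\chi(f)}\gamma\,\cE^\mu(F)
 \le\frac{108\,b\,\mu(W)\chi(f)}\gamma\,\cE(F).
\]
Thus \eqref{eq:kv} gives $\sigma^2(f)\le216\,b\bar Z\mu(W)\chi(f)/\gamma$.

Each new vertex costs $b$ evaluations. Counting each vertex at its last visit up to time $T$
and using stationarity, we get
\[
 \kappa=b\,\tP(V_t\ne o\text{ for all }t\ge1)=b\,\E[\mathcal C]/\bar Z,
\]
where $\mathcal C$ is the effective conductance from $o$ to infinity. On each ray, cut the
edge that leads to the first vertex $v\ne o$ with $x_v\notin A$. Every such edge has
conductance $1/W(x_o)$. Given $x_o$, the expected number of edges up to and including these
cuts is at most
\[
 m+\sum_{n\ge2}mb^{n-1}\eta^{n-2}\le\frac{m^2}{1-b\eta}.
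\]
So the cut edges separate $o$ from infinity, and $\mathcal C$ is at most their total
conductance. Since $\pi(1/W)=1/\mu(W)$, we find that
$\kappa\le bm^2/\{(1-b\eta)\bar Z\mu(W)\}$. Multiplying the two bounds proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Example~\ref{ex:gain}]
MT-IT is the chain on $(x_o,x_1,\dots,x_m)$ with kernel
$\sP_0F=\E[\sP F\mid x_o,x_1,\dots,x_m]$. It is reversible under $\tP$, and its Dirichlet
form is the restriction of $\cE/\bar Z$ to functions of these labels. Let $g=\bar Zf(x_o)/Z$,
and let $\sigma_0^2$ be the asymptotic variance of $g$ under $\sP_0$. No move joins $A_+$ to
$A_-$, so $g\,\sP_0f\ge0$. The spectral theorem and the Cauchy--Schwarz inequality give
\[
 \pi(A)^2\le\langle g,(1+\sP_0)f\rangle^2
 \le\sigma_0^2\,\langle f,(1-\sP_0^2)f\rangle\le2\sigma_0^2\,\cE(f)/\bar Z .
\]
As $\epsilon\to0$, we have $\pi(A)\to1$, $\bar Z\ge\pi(A)/2$ and
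$\cE(f)\le m/\mu(W)=O(\epsilon)$. So $\sigma_0^2$ is at least of order $1/\epsilon$, and each
iteration costs $m-1$ evaluations.
\end{proof}

\section{Proof of Theorem~\ref{th:hd}}\label{app:hd}

Throughout, $d$ is large, and constants do not depend on $d$, $T$ or $f$. For
$\epsilon\in(0,1]$, let $D$ be the set of $x\in\R^d$ for which both
$d^{-1}\sum_iU'(x_i)^2$ and $d^{-1}\sum_iU''(x_i)$ are within $\epsilon$ of $J$.

\subsection{Preliminary Estimates}

\paragraph{Moments.} Put $\mathcal U=-\log\pi$ and $\zeta=x_v-x_o$. Then
$\zeta\sim N(0,|v|\ell^2I_d/d)$ is independent of $x_o$, and
\[
 |\log R(v)+\nabla\mathcal U(x_o)\cdot\zeta|\le L\|\zeta\|^2/2 .
\]
For fixed $v$ and $p\in\R$, the Cauchy--Schwarz inequality shows that $\E_xR(v)^p$ is
bounded uniformly over $x\in D$. Next, integrating the inequality
$\pi(x-z)\ge\pi(x)\exp\{\nabla\mathcal U(x)\cdot z-L\|z\|^2/2\}$ over $x$ gives
$\pi(e^{\nabla\mathcal U\cdot z})\le e^{L\|z\|^2/2}$. Hence, for some $C_p<\infty$,
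\begin{equation}\label{eq:mom}
 \E R(v)^p\le\E\exp\{(p^2+|p|)L\|\zeta\|^2/2\}\le e^{C_p|v|}
 \qquad\text{if }|v|\le d/C_p .
\end{equation}

In particular, $Z$ and $1/Z$ have bounded moments of every order. So $\bar Z$ is bounded
away from zero, and a sequence is bounded in probability under $\bP$ if and only if it is so
under $\tP$. Since $\tE Z$ is bounded, stationarity gives
\begin{equation}\label{eq:denom}
 \Bigl(\frac1T\sum_{t=1}^Tw^{(t)}\Bigr)^{-1}\le\frac1T\sum_{t=1}^TZ(V_t)=O_{\bP}(1).
\end{equation}

\paragraph{The labels stay in $D$.} We have just seen that $U'$ is sub-Gaussian under
$e^{-U}$, and $U''$ is bounded. Chernoff's bound gives $\pi(D^c)\le e^{-c_0d}$ for some
$c_0=c_0(\epsilon)>0$. By \eqref{eq:transport} and \eqref{eq:mom}, for $|v|\le d/C_2$,
\[
 \bP(x_v\notin D)=\E[R(v^{-1});\,x_o\notin D]\le e^{(C_2|v|-c_0d)/2}.
\]
A union bound then gives constants $c_1,c_2>0$, depending on $\epsilon$, such that
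\begin{equation}\label{eq:stay}
 \bP(x_v\notin D\text{ for some }|v|\le c_1d)\le e^{-c_2d}.
\end{equation}

\paragraph{The local limit.} Take any sequence of points $x\in\R^d$ along which both averages
in the definition of $D$ tend to $J$, and expand $\log R(v)$ in $\zeta$ under $\bP_x$. The
linear terms are jointly Gaussian, and their covariances tend to $\ell^2J$ times the number
of edges shared by the two paths from $o$. The quadratic term has variance $O(1/d)$, and its
mean tends to $-|v|\ell^2J/2$. The remainder is $O_{\bP}(d^{-1/2})$.

Thus, on any finite set of vertices, $\log R$ converges in law to the branching random walk
$(S_v)$ with $N(-\nu/2,\nu)$ increments, where $\nu=\ell^2J$. The moment bounds on $D$ give
uniform integrability, so $\E_x[1/M_k]$ and $\E_x\sqrt{R(1)}$ converge to their values for
this limit. By a subsequence argument, a strict upper bound on either limiting value holds
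uniformly on $D$ once $\epsilon$ is small and $d$ is large.

\subsection{Proofs of the Three Parts}

\begin{proof}[Proof of part (i)]
\emph{Step 1: $D$ is expanding.} Let $S_n^*$ be the maximum of the limiting branching random
walk over level $n$ of $\T'$. The Hammersley--Kingman--Biggins theorem
\citep[Chapter~1]{shi} states that $S_n^*/n\to\beta=(2\nu\log b)^{1/2}-\nu/2$ almost surely.
By assumption, $\beta>0$. Gaussian concentration gives $\E S_n^*/n\to\beta$ and
$\bP(S_n^*\le\E S_n^*-y)\le e^{-y^2/(2n\nu)}$ for $y\ge0$.

Let $k=j+n$, and let $S^{**}$ be the largest of the $b^j$ independent copies of $S_n^*$ that
start at level $j$. In the limiting model, $1/M_k\le e^{-S^{**}}\sum_{|u|=j}e^{-S_u}$, where
the sum is over $\T'$ and the two factors are independent. So
\[
 \E[1/M_k]\le b^je^{j\nu}e^{-\E S_n^*}\Bigl(1+\int_0^\infty e^{y-b^jy^2/(2n\nu)}\,\ud y\Bigr)
 \le\exp\Bigl\{-n\Bigl(\beta-\frac\nu{2b^j}\Bigr)+o(n)\Bigr\}.
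\]
Fix $j$ with $\nu/(2b^j)<\beta$, and then fix $n$ so that the right side is less than $1/2$.
For small $\epsilon$, the set $D$ is therefore expanding with $\lambda=1/2$, and with $k$ and
$B$ independent of $d$.

\emph{Step 2: a Poincar\'e inequality with a small remainder.} By \citet[Theorem~1]{alpw},
random walk Metropolis with proposal covariance $\varsigma^2I_d$, for an $L_0$-strongly convex
and $L$-smooth potential, has spectral gap at least a universal constant times
$L_0\varsigma^2e^{-2Ld\varsigma^2}$. In our setting this gives
$\mathrm{Var}_\pi(\bar F)\le Cd\,\cE_{\mh}(\bar F)$.

Center $f$, so that $|f|\le2$. Apply Lemma~\ref{lm:key} with $N=k\lfloor c_1d/k\rfloor$. By
\eqref{eq:stay}, $\delta_N$ is exponentially small in $d$. So for some $c_3>0$ and all
bounded $F$,
\begin{equation}\label{eq:wpi}
 \E[f(x_o)F]\le C\{d\,\cE(F)\}^{1/2}+e^{-c_3d}\|F\|_\infty .
\end{equation}

\emph{Step 3: the estimation error.} Regard $f$ as the function $f(x_o)$ of $\omega$. Put
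$\vartheta=TZ/(1+TZ)$ and $G=\sum_{n\ge0}(\vartheta\sP)^n\{(1-\vartheta)f\}$. With $f$
replaced by $1$, this series telescopes and has sum at most $1$. So $|G|\le2$, and $G$ solves
\begin{equation}\label{eq:res}
 G+TZ(1-\sP)G=f .
\end{equation}
Let $a=\E[fG]=\E G^2+T\cE(G)$. By \eqref{eq:wpi}, $a\le C\sqrt{da/T}+2e^{-c_3d}$. Hence
$a\le C^2d/T+4e^{-c_3d}$. Dividing \eqref{eq:res} by $Z$ gives
\[
 \frac1T\sum_{t=1}^Tw^{(t)}f(x^{(t)})
 =\frac1T\sum_{t=1}^T\frac GZ(\omega_t)+\sum_{t=1}^T(1-\sP)G(\omega_t).
\]
Under $\tP$, the first term on the right has mean absolute value at most
$\E|G|/\bar Z\le\sqrt a/\bar Z$. For $z\in[-1,1)$, we have
$\sum_{t,t'=1}^Tz^{|t-t'|}\le2T/(1-z)$. By the spectral theorem, the second term therefore has
second moment at most $2T\cE(G)/\bar Z\le2a/\bar Z$. Together with \eqref{eq:denom}, this
gives $\hat f_T=O_{\bP}(\sqrt a)$, as required.
\end{proof}

\begin{proof}[Proof of part (ii)]
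In the limiting model, $b\,\E\sqrt{R(1)}=be^{-\nu/8}<1$. Choose $\epsilon$ and $\lambda<1$ such
that $b\,\E_x\sqrt{R(1)}\le\lambda$ on $D$. Let $N=\lfloor c_1d\rfloor$, and let $\Omega$ be
the event that all labels up to level $N$ lie in $D$. Successive conditioning along each path
gives
\[
 \E\Bigl[\sum_{|v|=n}\sqrt{R(v)};\ \Omega\Bigr]\le2\lambda^n,\qquad n\le N .
\]
By \eqref{eq:stay}, the variable $Y=\sum_{n\le N}\lambda^{-n/2}\sum_{|v|=n}\sqrt{R(v)}$ is
therefore $O_{\bP}(1)$. Its definition implies that $\sum_{|v|=n}R(v)\le Y^2\lambda^n$ for
all $n\le N$.

Reversibility of the walk gives $\bP(V_t=v\mid\omega)\le R(v)Z(v)/Z$. So, given $\omega$, the
probability of moving from level $N-1$ to level $N$ at any one step is at most
\[
 \frac1Z\sum_{|v|=N}\Gamma(v)\le\frac{mY^2\lambda^{N-1}}Z .
\]
Choose $c$ so that $e^{cd}\le\lambda^{-N/2}$. Then, with probability tending to one, the walk
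does not reach level $N$ by time $T$. The same bound on $\bP(V_t=v\mid\omega)$ gives
\[
 \E\Bigl[\frac1T\sum_{t=1}^Tw^{(t)}\ind_{\{n\le|V_t|\le N\}}\,\Big|\,\omega\Bigr]
 \le\frac{Y^2\lambda^n}{(1-\lambda)Z}.
\]
By \eqref{eq:denom}, the fraction of the total weight at levels $n$ and beyond tends to zero
in probability, as $d\to\infty$ and then $n\to\infty$. For fixed $n$, the finitely many labels
with $|v|<n$ are at distance $O_{\bP}(1)$ from $x_o$, and their first coordinates differ from
that of $x_o$ by $O_{\bP}(d^{-1/2})$. Both claims follow.
\end{proof}

\begin{proof}[Proof of part (iii)]
The bound \eqref{eq:denom} and Step~3 of part (i) apply unchanged to the MT-IT kernel $\sP_0$
of Appendix~\ref{app:comp}. So it suffices to prove \eqref{eq:wpi} for functions $F$ of
$(x_o,x_1,\dots,x_m)$. Take $\epsilon=1$, and put $F'=F-\E[F\mid x_o,x_2]$. Given
$(x_o,x_2)$, the variables $F$ and $F_2$ are independent. Hence
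\[
 \E[\alpha_2(F')^2]\le\E[\alpha_2(F_2-F)^2]\le2\cE(F).
\]
The function $\varphi$ in \eqref{eq:reduce} equals $\E[F'\mid x_o,x_1]$, and
$\E_x[1/\alpha_2]$ is bounded on $D$. The conditional Cauchy--Schwarz inequality gives
\[
 \|\varphi\|_2^2\le C\cE(F)+4\pi(D^c)\|F\|_\infty^2 .
\]
Now \eqref{eq:reduce} and the spectral gap of random walk Metropolis yield \eqref{eq:wpi}.
\end{proof}

\end{document}
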